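# The Welfare of Approximate Equilibria in Social Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordination games in which players have intrinsic preferences over $m$ strategies, and the two shares of each relationship differ by a factor of at most $\gamma$. For $\alpha\in[\phi,2]$, where $\phi$ is the golden ratio, Anshelevich and Sekar compute an $\alpha$-approximate equilibrium that retains a fraction $\alpha/(\gamma+2+\frac1{\alpha-1})$ of the optimum welfare, whatever the value of $m$. We give a polynomial-time algorithm that retains $\max\{\alpha/(\gamma+2+\frac1\alpha),\,1/m\}$, provided that $\gamma\ge 3/2$ or $\alpha\le1.72$. We then show that little more is possible when $m$ is unrestricted, even with unlimited computation. The guarantee is exactly optimal for $\alpha=\phi$ and $\gamma\ge\phi+1$, and for every $\alpha\in[\phi,2]$ the constant $2+\frac1\alpha$ is optimal as $\gamma\to\infty$. For $1\le\gamma\le\alpha\le2$ we show, without an efficient algorithm, that the best fraction is exactly $\alpha/(\gamma+1)$.

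## 1 Introduction

Agents who choose a technology or a project must weigh their own tastes against the benefit of agreeing with others. When that benefit is shared unequally, a pure Nash equilibrium may fail to exist. Anshelevich and Sekar [1] showed that modest inertia restores stability: there is always an outcome in which nobody can gain more than a factor $\phi\approx1.618$ by switching. We ask how much welfare a designer must give up to reach such an outcome. There are two sources of loss.

1. **Unequal Shares.** A player may abandon a relationship that matters little to her and much to her partner. A star network already exhibits this loss.
2. **Conflict with Preferences.** The optimum may collect both intrinsic and coordination utility, while a stable outcome is credited with only one of them. This accounts for an additional term in the bound of [1].

It is tempting to regard the second loss as an artifact of the analysis. We remove part of it, and prove that the rest is unavoidable when the imbalance is large.

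### The Model

There are $N$ players and $m\ge2$ strategies, each available to everyone. Player $i$ has a preference $w_i^k\ge0$ for strategy $k$. If $i$ and $j$ choose the same strategy, they receive shares $a_{ij},a_{ji}\ge0$ of a benefit $w(i,j)=a_{ij}+a_{ji}$. Thus
$$u_i(s)=w_i^{s_i}+\sum_{j\ne i:\,s_j=s_i}a_{ij}.$$
The welfare is $u(s)=\sum_iu_i(s)$, and its maximum is $OPT$. An instance has *imbalance at most* $\gamma\ge1$ if $a_{ji}\le\gamma a_{ij}$ for all $i,j$. A profile $s$ is an *$\alpha$-equilibrium* if $u_i(k,s_{-i})\le\alpha u_i(s)$ for all $i$ and $k$.

Let $\rho(\alpha,\gamma)$ be the largest number such that every instance with imbalance at most $\gamma$, and any $N$ and $m$, has an $\alpha$-equilibrium of welfare at least $\rho(\alpha,\gamma)\,OPT$.

### 1.1 Our Contributions

Put $G=(\gamma+1)/\alpha$. For $\alpha\in[\phi,2]$, the main theorem of [1] computes an $\alpha$-equilibrium $s$ with
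$$\frac{OPT}{u(s)}\le\begin{cases}G+\dfrac{m-G}{m(\alpha-1)}&\text{if }m\ge G,\\[2mm] \min\Big\{G,\dfrac{m+\alpha-2}{\alpha-1}\Big\}&\text{otherwise.}\end{cases}\tag{1}$$
For unrestricted $m$, this ratio is $(\gamma+2+\frac1{\alpha-1})/\alpha$. Our first main result improves it.

- **(Theorem 4.4)** For $\alpha\in[\phi,2]$, we compute in polynomial time an $\alpha$-equilibrium with $OPT/u(s)\le\min\{R,m\}$, where
$$R=\max\Big\{\frac{\gamma+2+1/\alpha}{\alpha},\ \frac32+\frac1\alpha\Big\}.$$

The first term is the maximum whenever $\gamma\ge3/2$ or $\alpha\le1.72$. For unrestricted $m$, the improvement is strict except at $(\alpha,\gamma)=(2,1)$, where the two bounds agree. Our second main result limits what any method can achieve.

- **(Theorem 5.3)** For $\gamma\ge\phi+1$ we have $\rho(\phi,\gamma)=\phi/(\gamma+1+\phi)$, so the algorithm is optimal. For every $\alpha\in[\phi,2]$ we have $\alpha/\rho(\alpha,\gamma)=\gamma+2+\frac1\alpha-O(1/\gamma)$ as $\gamma\to\infty$.

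We also obtain the following.

- **(Proposition 2.1)** For fixed $m$ and unrestricted $\gamma$, the fraction $1/m$ is optimal.
- **(Theorem 3.1)** For $1\le\gamma\le\alpha\le2$ we have $\rho(\alpha,\gamma)=\alpha/(\gamma+1)$. This is an existence result.
- **(Proposition 4.5)** For $\alpha\in[\phi,2]$ and $\gamma\ge3/2$, a refinement strictly improves (1) for every finite $m>\max\{G,5\}$.

| $\gamma$ | [1], $\alpha=\phi$ | Theorem 4.4 | $\rho(\phi,\gamma)$ | [1], $\alpha=2$ | Theorem 4.4 | $\rho(2,\gamma)$ |
|---|---|---|---|---|---|---|
| 1 | 0.350 | 0.447 | 0.809 | 0.500 | 0.500 | 1 |
| 2 | 0.288 | 0.350 | ≤ 0.540 | 0.400 | 0.444 | 0.667 |
| 3 | 0.244 | 0.288 | 0.288 | 0.333 | 0.364 | ≤ 0.500 |
| 10 | 0.119 | 0.128 | 0.128 | 0.154 | 0.160 | ≤ 0.166 |

*Table 1: Guaranteed fractions of $OPT$ for unrestricted $m$.*

We do not determine $\rho$ exactly when $\phi<\alpha<\gamma$, or when $\alpha=\phi<\gamma<\phi+1$.

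### 1.2 Related Work

The closest work is [1], whose guarantee has, to our knowledge, remained the best one for these games. Letting each player commit only once, which is the source of the factor $\phi$, is their idea. Rahn and Schäfer [8] study polymatrix coordination games with equal shares. They show that every deviation gaining more than a factor 2 raises welfare, which gives $\rho(2,1)=1$. Kleer and Schäfer [5] allow unequal shares and bound the price of anarchy by the imbalance and the density of the network. That bound concerns the worst exact equilibrium, whereas we seek the best approximate one.

**Techniques from other settings.** Lemma 2.2 is an application of Kleinberg–Tardos rounding [6], which Langberg, Rabani and Swamy [7] used for the underlying optimization problem. Theorem 3.1 uses an approximate potential, in the manner of Chen and Roughgarden [3]. Simulating gates by players is a standard device in hardness proofs. Our gates have an undecided value, as in the Pure-Circuit problem [4], and they use redundancy to tolerate misbehaving players, as do Babichenko and Rubinstein [2]. Here the circuits serve to exclude good equilibria unconditionally.

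## 2 Preliminaries and Warm-up Results

Following [1], write $u(s)=A(s)+P(s)$, where $A(s)=\sum_iw_i^{s_i}$ and $P(s)$ is the total weight of the unordered pairs that agree. Let $A_T=\sum_i\max_kw_i^k$, let $P_T$ be the weight of all pairs, and let $C(s)=P_T-P(s)$. The imbalance bound says that
$$(1+1/\gamma)\,a_{ij}\le w(i,j)\le(\gamma+1)\,a_{ij}.\tag{2}$$
Throughout, $\beta=1+1/\alpha$. Thus $\alpha\beta=\alpha+1$, and $\beta\le\alpha$ exactly when $\alpha\ge\phi$. For running times, the data are rational and $\alpha$ is rational or equal to $\phi$.

**Proposition 2.1.** *For all $\alpha,\gamma\ge1$, $m\ge2$ and $\epsilon>0$, there is an instance with $m$ strategies and imbalance $\gamma$ in which every $\alpha$-equilibrium has welfare at most $\big(\frac{\alpha+\epsilon}{\gamma+1}+\frac1m\big)OPT$.*

*Proof.* Take a star with $m$ leaves. Each edge gives $1$ to the leaf and $\gamma$ to the center. Leaf $k$ has preference $\alpha+\epsilon$ for strategy $k$, and all other preferences are zero. In an $\alpha$-equilibrium leaf $k$ plays $k$, so the welfare is $m(\alpha+\epsilon)+\gamma+1$. On the other hand, $OPT\ge m(\gamma+1)$. ∎

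Our algorithm steers the players towards a *target* profile. For $x\in(0,1]$, let $OPT_x=\max_s\,(A(s)+xP(s))$. The main theorem needs only $x=1$.

**Lemma 2.2.** *One can compute in polynomial time a profile $h$ with $A(h)+x\big(P(h)+\frac12C(h)\big)\ge OPT_x$.*

*Proof.* By linear programming, find probability vectors $p_i$ that maximize
$$\sum_{i,k}w_i^kp_{ik}+x\sum_{\{i,j\}}w(i,j)\,y_{ij},\qquad y_{ij}=\sum_k\min(p_{ik},p_{jk}).$$
The maximum is at least $OPT_x$. A round of the scheme of [6] draws a strategy $k$ and a threshold $t\in(0,1]$ uniformly, and sets $h_i=k$ for every unassigned $i$ with $p_{ik}\ge t$. Define
$$\Phi=\sum_{i\text{ assigned}}w_i^{h_i}+\sum_{i\text{ unassigned}}\sum_kw_i^kp_{ik}+\frac x2\sum_{\{i,j\}}w(i,j)(1+\pi_{ij}).$$
Here $\pi_{ij}$ is $1$ if $i$ and $j$ were assigned in the same round, $y_{ij}/(2-y_{ij})$ if both are unassigned, and $0$ otherwise.

Given that a round assigns $i$, she receives $k$ with probability $p_{ik}$. Given that it assigns at least one of two unassigned players $i,j$, it assigns both with probability $y_{ij}/(2-y_{ij})$. So a round preserves $\Phi$ in expectation. Outcomes that assign nobody leave $\Phi$ unchanged, and there are at most $Nm$ other outcomes. We repeatedly pick one of those that does not decrease $\Phi$.

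Initially $\Phi\ge OPT_x$, because $1+\frac y{2-y}\ge2y$ on $[0,1]$. At the end, $\Phi\le A(h)+\frac x2(P_T+P(h))$, which is the expression in the statement. ∎

## 3 Existence and Quality for Small Imbalance

When the imbalance does not exceed the stability factor, stars are the worst instances. The next result extends the known cases $\rho(1,1)=1/2$ [1] and $\rho(2,1)=1$ [8].

**Theorem 3.1.** *If $1\le\gamma\le\alpha\le2$, then $\rho(\alpha,\gamma)=\alpha/(\gamma+1)$.*

*Proof.* Let $\lambda=\alpha/(\gamma+1)\le1$, and let $s$ maximize $A+\lambda P$. By (2) and $\gamma\le\alpha$, we have $a_{ij}\le\lambda w(i,j)\le\alpha a_{ij}$. Hence, for all $i$ and $k$,
$$u_i(k,s_{-i})\le w_i^k+\lambda\sum_{j\ne i:\,s_j=k}w(i,j)\le w_i^{s_i}+\lambda\sum_{j\ne i:\,s_j=s_i}w(i,j)\le\alpha u_i(s).$$
Moreover, $u(s)\ge A(s)+\lambda P(s)\ge\lambda\,OPT$. Proposition 2.1 gives the matching bound. ∎

## 4 Computing Approximate Equilibria

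From now on $\alpha\in[\phi,2]$. The algorithm *settles* players, meaning that it fixes their strategies permanently. A player goes to her target if she will be stable there whatever the remaining players do.

Let $U$ be the set of unsettled players. For $i\in U$, define
$$c_i(k)=w_i^k+\sum_{j\text{ settled at }k}a_{ij},\qquad b_i=\max_kc_i(k),\qquad g_i=c_i(h_i),\qquad d_i=\sum_{j\in U\setminus\{i\}}a_{ij}.$$
For $S\subseteq U$, let $d_i(S)$ be the sum of $a_{ij}$ over the players $j\in S\setminus\{i\}$ with $h_j=h_i$. Call $S$ *self-supporting* if
$$g_i\ge\beta\,(d_i-d_i(S))\quad\text{for all }i\in S.\tag{3}$$

> **Algorithm Settle$(\alpha,h)$.** Start with everyone unsettled, and repeat the following.
>
> 1. If some $i\in U$ has $b_i\ge\alpha d_i$, settle her (a) at $h_i$ if $\alpha g_i\ge b_i+d_i$, and (b) at a strategy attaining $b_i$ otherwise.
> 2. If there is no such player, start from $S=U$ and delete violators of (3) one at a time. If a nonempty set $S$ remains, settle every $i\in S$ at $h_i$.
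> 3. If the set that remains is empty, settle all of $U$ at strategy 1 and stop.

**Lemma 4.1.** *Settle returns an $\alpha$-equilibrium in polynomial time.*

*Proof.* Every iteration settles a player or stops. Fix a player $i$, and evaluate all quantities just before she is settled. In the final profile, no strategy is worth more than $b_i+d_i$ to her.

In Step 1(a) she receives at least $g_i\ge(b_i+d_i)/\alpha$. In Step 1(b) she receives at least $b_i$, and $b_i+d_i\le\beta b_i\le\alpha b_i$.

In Steps 2 and 3 we have $b_i<\alpha d_i$. In Step 2 she receives at least $g_i+d_i(S)$. By (3), a deviation gives at most
$$b_i+d_i-d_i(S)\le(\alpha+1)(d_i-d_i(S))+\alpha d_i(S)\le\alpha\,(g_i+d_i(S)).$$
In Step 3 she receives at least $d_i$, and a deviation gives at most $b_i$. ∎

**Lemma 4.2.** *Let $x\in(0,1]$ and $R_x=\max\{(\beta+x(\gamma+1))/\alpha,\ \beta+x/2\}$. The output $s$ of Settle satisfies*
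$$R_x\,u(s)\ge A(h)+x\big(P(h)+\tfrac12C(h)\big).$$

*Proof.* Let $P_U$ and $C_U$ be the total weights of the pairs inside $U$ with equal and with different targets. The quantity
$$\Psi=\sum_{i\in U}g_i+x\big(P_U+\tfrac12C_U\big)$$
starts at the right-hand side of the claim and ends at zero. We show that each step lowers $\Psi$ by at most $R_x$ times the utility guaranteed, in the previous proof, to the players it settles. We use $\beta\le R_x$ and $x(\gamma+1)\le\alpha R_x-\beta$.

*Step 1(b).* Here $d_i\le b_i/\alpha$ and $g_i<(b_i+d_i)/\alpha\le\beta b_i/\alpha$. No $g_j$ decreases. By (2), $\Psi$ falls by at most $g_i+x(\gamma+1)d_i\le R_xb_i$.

*Steps 1(a) and 2.* In Step 1(a) we have $\alpha g_i\ge(\alpha+1)d_i$, so $\{i\}$ is self-supporting. Both steps therefore send a self-supporting set $S$ to its targets. Charge $g_i$ to each $i\in S$, and charge the pairs that meet $S$ as follows.

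- For a pair inside $S$ with equal targets, charge $xa_{ij}$ to $i$ and $xa_{ji}$ to $j$.
- For $i\in S$ and $j\in U\setminus S$ with equal targets, $g_j$ rises by $a_{ji}$. Charge the net loss $xw(i,j)-a_{ji}\le xa_{ij}$ to $i$.
- For a pair with different targets, charge $\frac x2w(i,j)\le\frac{x(\gamma+1)}2a_{ij}$ to an endpoint $i\in S$.

By (3), the total charge to $i$ is at most
$$g_i+d_i(S)+\frac{x(\gamma+1)}2\,(d_i-d_i(S))\le d_i(S)+\Big(\frac12+\frac{\alpha R_x}{2\beta}\Big)g_i.$$
The last bracket is at most $\frac{(1+\alpha)R_x}{2\beta}=\frac\alpha2R_x\le R_x$. So the charge is at most $R_x(g_i+d_i(S))$.

*Step 3.* The players of $U$ receive at least $\sum_{i\in U}d_i=P_U+C_U$ in total. Let $S_i$ be the set from which $i$ was deleted in Step 2, so that $g_i<\beta(d_i-d_i(S_i))$. Each pair with equal targets contributes to $d_i(S_i)$ at the endpoint deleted first. Hence $\sum_id_i(S_i)\ge P_U/(\gamma+1)$, and
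$$\Psi\le\Big(\beta+\frac{x(\gamma+1)-\beta}{\gamma+1}\Big)P_U+\Big(\beta+\frac x2\Big)C_U.$$
Since $\gamma+1\ge2$, the first coefficient is at most $\max\{\beta,\ \beta+\frac12(\alpha R_x-2\beta)\}\le R_x$. The second is at most $R_x$ by definition. ∎

A simpler procedure handles instances with few strategies.

**Lemma 4.3.** *For any imbalance, an $\alpha$-equilibrium with welfare at least $OPT/m$ can be computed in polynomial time.*

*Proof.* While some $i\in U$ has $b_i>\alpha(\min_kc_i(k)+d_i)$, settle her at a strategy attaining $b_i$. She is stable, as in Step 1(b). Then send all of $U$ to a strategy $k$ that maximizes $\sum_{i\in U}c_i(k)$. Each of these players receives $c_i(k)+d_i\ge b_i/\alpha$ and can get at most $b_i$ elsewhere.

Let $M_i=\sum_kw_i^k+\sum_{j\ne i}a_{ij}$, so that $OPT\le\sum_iM_i$. While $i$ is unsettled, $M_i=\sum_kc_i(k)+d_i$. A player settled in the loop therefore has $M_i\le(m-1)b_i+b_i/\alpha\le m\,u_i(s)$. For the remaining players, the choice of $k$ gives $\sum_{i\in U}M_i\le m\sum_{i\in U}u_i(s)$. ∎

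**Theorem 4.4.** *Let $\alpha\in[\phi,2]$ and $R=\max\{(\gamma+2+\frac1\alpha)/\alpha,\ \frac32+\frac1\alpha\}$. On every instance with imbalance at most $\gamma$, the following polynomial-time algorithm returns an $\alpha$-equilibrium with welfare at least $OPT/\min\{R,m\}$. If $\gamma\ge3/2$ or $\alpha\le1.72$, this guarantee equals*
$$\max\Big\{\frac{\alpha}{\gamma+2+1/\alpha},\ \frac1m\Big\}\,OPT.$$

> **Algorithm:** Compute $h$ by Lemma 2.2 with $x=1$. Run Settle$(\alpha,h)$ and the procedure of Lemma 4.3, and keep the better outcome.

*Proof.* Combine Lemmas 2.2 and 4.1–4.3, noting that $R=R_1$. The first term of $R$ is the maximum exactly when $\gamma\ge\frac32\alpha-1-\frac1\alpha$. This threshold increases with $\alpha$, is below $1$ at $\alpha=1.72$, and equals $3/2$ at $\alpha=2$. ∎

**Discussion.** For $m\le G$, the ratio $m$ is never worse than (1), and it is strictly better if $m<G$ and $\alpha<2$. For $m>G$, the bound (1) has a correction term in $m$, which we can also obtain.

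**Proposition 4.5.** *Let $\alpha\in[\phi,2]$, $\gamma\ge3/2$ and $m>G$, and put $x=(1-\alpha^{-2})/(G-\frac12)$. One can compute in polynomial time an $\alpha$-equilibrium $s$ with*
$$\frac{OPT}{u(s)}\le G+\frac\beta\alpha\cdot\frac{m-G}{m-xG}.$$
*This is strictly smaller than (1) whenever $m\ge6$.*

*Proof.* Since $G\ge5/4$, we have $x\le1$. The choice of $x$ makes both terms of $R_x$ equal to $\beta/\alpha+xG$. Let $s$ be the better of two $\alpha$-equilibria. The first is the output of Settle on the target for this $x$, and has welfare at least $OPT_x/R_x$. The second is the output of the algorithm of [1], which has welfare at least $A_T/m+P_T/G$ [1, Lemma 4.4 and the proof of Theorem 4.5].

Put $\theta=(m-G)/(m-xG)\in(0,1]$, so that $\theta x+(1-\theta)m/G=1$. Then
$$OPT\le\theta\,OPT_x+(1-\theta)\Big(A_T+\frac mGP_T\Big)\le\big(\theta R_x+(1-\theta)m\big)u(s)=\Big(G+\frac{\theta\beta}\alpha\Big)u(s).$$
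This beats (1) exactly when $m>\alpha^2xG$. Finally, $\alpha^2xG=(\alpha^2-1)G/(G-\frac12)\le5$. ∎

## 5 Limits on the Welfare of Approximate Equilibria

We now construct instances in which every $\alpha$-equilibrium is poor. They consist of many copies of a tree, together with auxiliary players who watch the copies. If a node leaves her favorite strategy, the auxiliary players draw her parent to that strategy, and she wants to return.

The difficulty is that the auxiliary players are themselves only approximately stable, so a change by a single node need not force the response we want. We therefore watch many copies at once and tolerate errors in a few.

### 5.1 Watching Many Players

Player $i$ *listens to* $j$ with weight $t$ if $a_{ij}=a_{ji}=t$. A *circuit* is a finite list of added players, each of whom may have preferences and may listen to players created before her. The total share that a player can receive from those who listen to her is her *feedback*.

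The preferences and listening weights of each circuit player are specified up to a positive scale factor. We choose these factors in order of creation, decreasing fast enough that every feedback is below its stated tolerance. We also make all circuit preferences and pair weights sum to at most $1$.

A *test* is a rule that declares each profile true, false or undecided. Fix a condition on profiles. A *$(y,z)$-output* of the test is a circuit player who behaves as follows in every $\alpha$-equilibrium that satisfies the condition: she plays $y$ if the test is false, $z$ if it is true, and one of the two if it is undecided. The test is *realizable* under the condition if such outputs can be added for any strategies $y\ne z$.

A *grid* is an $n\times n$ array of players, with a different *row strategy* for each row. Let $X$ be the set of cells whose players do not play their row strategy. For an integer $r\ge80$, the grid is *$r$-spread* in a profile if the following holds in all but at most $r/40$ rows: each strategy other than the row strategy is played by at most $r/20$ players of the row.

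**Lemma 5.1.** *Given a grid and $r\ge80$, one can add a circuit and define a test $\tau_c$ for each cell $c$, realizable under the condition that the grid is $r$-spread, with the following property. In every $\alpha$-equilibrium satisfying this condition, all but at most $12rn$ of the tests are correct, meaning that $\tau_c$ is true if $c\in X$ and false if $c\notin X$.*

The proof is in the Appendix.

### 5.2 The Instance

Assume $\gamma\ge\alpha+1$, fix $\epsilon\in(0,0.1)$, and put
$$b=\alpha+3\epsilon,\qquad q=\beta-\epsilon,\qquad\eta=\alpha^2-1-\beta+10\epsilon.$$
Then $0<q<b<\gamma$, $\eta>0$ and $q+1+\eta=\alpha^2+9\epsilon$.

**Trees.** Take a complete $D$-ary tree of height $H\ge1$, where $D=\lceil4(\gamma+\eta)/\epsilon\rceil$. Number its nodes $1,\dots,T$ in post-order, so that the root is $T$. Let $\delta_v=D^{-\mathrm{depth}(v)}$; these numbers sum to $1$ on each level. The edge from $v$ to her parent gives $\delta_v$ to $v$ and $\gamma\delta_v$ to the parent.

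Let $n>T$ be prime, and make one copy of the tree for each $c=(c_1,c_2)\in\mathbb Z_n^2$. The *palette* of copy $c$ consists of the strategies
$$z_v(c)=(v,\ c_2+vc_1\bmod n),\qquad v=1,\dots,T.$$
Two different copies share at most one palette strategy. Node $v$ of copy $c$ has preference $b\delta_v$ for her *own* strategy $z_v(c)$, preference $q\delta_v$ for the rest of the palette, and no other preferences.

**Tests.** For each $v<T$, the $n^2$ copies of node $v$ form a grid, whose rows consist of the copies with a common $z_v(c)$. That strategy is the row strategy. Apply Lemma 5.1 to this grid with parameter $r_v$, obtaining tests $\tau_{v,c}$, where
$$e_0=0,\qquad r_v=80+\lceil40\sqrt{e_{v-1}}\rceil,\qquad e_v=e_{v-1}+12r_vn.$$
For a fixed tree, induction on $v$ gives $r_v=o(n)$ and $e_v=o(n^2)$ as $n\to\infty$.

**Wires.** Each node $j$ of each copy $c$ has $D$ *wires*. A wire is a path $f_0,f_1,\dots,f_L,f_{L+1}=j$, in which $f_0,\dots,f_L$ are new players.

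The player $f_0$ belongs to the circuit. She has preference $4^{-j}$ for a new *idle* strategy, which is different for each wire. Let $B=100\cdot4^T$. For each $v<j$, she listens with weight $4^{-v}/B$ to each of $B$ outputs of $\tau_{v,c}$. Each of these is a $(y,z_v(c))$-output with its own new strategy $y$.

The players $f_1,\dots,f_L$ have no preferences. The edge $f_if_{i+1}$ gives $t_i$ to $f_i$ and $\gamma t_i$ to $f_{i+1}$, where
$$t_i=(b/\gamma)^{L-i}\,t_L,\qquad\gamma t_L=\eta_j\delta_j/D.$$
Here $\eta_j=\gamma+\eta$ if $j$ is a leaf or the root, and $\eta_j=\eta$ otherwise.

We choose $L$ last, so large that the feedback of $f_0$ together with $t_0$ is at most $1/B$ in her units. We keep the feedback of each node $j$ below $\epsilon\delta_j/4$. A single child or a single wire is also worth at most $\epsilon\delta_j/4$ to $j$. The instance has imbalance $\gamma$.

Fix an $\alpha$-equilibrium. Call copy $c$ *quiet up to $v$* if, for every $v'\le v$, node $v'$ plays her own strategy and $\tau_{v',c}$ is false. Every copy is quiet up to $0$.

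**Lemma 5.2.** *For every $v<T$, grid $v$ is $r_v$-spread, and all but at most $e_v$ copies are quiet up to $v$.*

*Proof.* On a wire, each $f_i$ with $1\le i\le L$ values her predecessor at $\gamma t_{i-1}=bt_i>\alpha t_i$ and her successor at $t_i$. So all of $f_1,\dots,f_L$ play the strategy of $f_0$, which we call the strategy of the wire.

We use induction on $v$. Let $c$ be quiet up to $v-1$. The earlier grids are spread, so all outputs of $\tau_{v',c}$ with $v'<v$ that feed a wire play their distinct new strategies.

*The grid is spread.* On a wire of $v$, the idle strategy is worth at least $4^{-v}$ to $f_0$, and any other is worth at most $2/B$. So the wires of $v$ are idle. The children of $v$ play their own strategies. A strategy outside the palette is therefore worth at most $(1+\epsilon)\delta_v<b\delta_v/\alpha$ to $v$, so she plays within the palette.

At most $40e_{v-1}/r_v\le r_v/40$ rows contain more than $r_v/40$ copies that are not quiet up to $v-1$. Copies in the same row share no palette strategy except the row strategy. In each remaining row, any other strategy is thus played at most $1+r_v/40\le r_v/20$ times. Hence grid $v$ is $r_v$-spread.

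*Correctly tested copies stay quiet.* By Lemma 5.1, it remains to show that if $c$ is quiet up to $v-1$ and $\tau_{v,c}$ is correct, then node $v$ plays $z=z_v(c)$. Suppose she does not, so that $\tau_{v,c}$ is true.

On a wire of a node $j>v$ of this copy, $z$ is worth at least $4^{-v}$ to $f_0$. Whatever the outputs of later tests do, any other strategy is worth at most $2/B+\sum_{v'>v}4^{-v'}<4^{-v}/2$. So all these wires play $z$. We now follow the consequences through the tree.

1. *Every node $j>v$ that is not an ancestor of $v$ plays $z$.* Her descendants are nodes of the same kind, so we may work upwards from the leaves. Her children and wires play $z$, which is thus worth at least $(q+\gamma+\eta)\delta_j\ge(\alpha^2+\alpha+9\epsilon)\delta_j$. Any other strategy is worth at most $(b+1+\epsilon)\delta_j$, and $\alpha(b+1+\epsilon)\le\alpha^2+\alpha+8\epsilon$.

2. *Every proper ancestor $j$ of $v$ plays $z$.* We work downwards from the root. Her parent and wires make $z$ worth at least $(q+1+\eta)\delta_j=(\alpha^2+9\epsilon)\delta_j$; at the root, the heavier wires replace the parent. Each child off the path to $v$ either precedes $v$ and plays her own strategy, or plays $z$ by item 1. So any other strategy is played by at most two children, and is worth at most $(b+\epsilon)\delta_j$. Here $\alpha(b+\epsilon)\le\alpha^2+8\epsilon$.

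3. *Node $v$ is unstable.* Her parent plays $z$, so $z$ is worth at least $(b+1)\delta_v$ to her. Her children and wires play pairwise distinct strategies, so she currently receives at most $(q+\epsilon)\delta_v=\beta\delta_v$. But $\alpha\beta=\alpha+1<b+1$.

This contradiction completes the induction. ∎

**Theorem 5.3.** *For $\alpha\in[\phi,2]$ and $\gamma\ge\alpha+1$,*
$$\frac{\alpha}{\gamma+2+1/\alpha}\ \le\ \rho(\alpha,\gamma)\ \le\ \frac{\alpha}{\gamma+\dfrac{2+1/\alpha}{1+\xi}},\qquad\text{where }\ \xi=\frac{(\alpha^2-2-1/\alpha)(\gamma+1)}{\gamma(\gamma-\alpha)}.$$
*For $\alpha=\phi$ we have $\xi=0$, and the bounds coincide. For every $\alpha\in[\phi,2]$ we have $\xi=O(1/\gamma)$.*

*Proof.* The first inequality is Theorem 4.4. For the second, we use the instance above. Constants in $O(\cdot)$ depend only on $\alpha$, $\gamma$ and $\epsilon$. Put
$$\zeta=\frac{\eta(\gamma+1)}{\gamma(\gamma-b)}.$$
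In one copy, the numbers $t_L$ sum to $\eta H/\gamma+O(1)$ over all wires. Summing the geometric series, with $L$ large enough, gives two estimates:

- the wire edges other than the first of each wire have total weight $\gamma\zeta H+O(1)$;
- the wire edges other than the last of each wire have total weight at most $b\zeta H+O(1)$.

Place the nodes of each copy, and all its wire players $f_1,\dots,f_L$, on one strategy of its palette. This shows that
$$OPT\ge n^2\big((q+\gamma+1+\gamma\zeta)H-O(1)\big).$$

Now take any $\alpha$-equilibrium, and a copy that is quiet up to $T-1$. As in the proof of Lemma 5.2, all its wires are idle. Its non-root nodes play their own strategies. So a tree edge, or the last edge of a wire, can contribute only if it meets the root, and those edges weigh $O(1)$ in total. Node preferences contribute at most $b(H+1)$. The copy therefore contributes at most $b(1+\zeta)H+O(1)$.

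By Lemma 5.2 there are only $o(n^2)$ other copies, and each contributes $O(H)$. The circuit contributes at most $1$. Letting $n\to\infty$ and then $H\to\infty$ gives
$$\rho(\alpha,\gamma)\le\frac{b(1+\zeta)}{q+1+\gamma(1+\zeta)}.$$
As $\epsilon\to0$, we have $b\to\alpha$, $q+1\to2+1/\alpha$ and $\zeta\to\xi$. Finally, $\phi^2-2-1/\phi=0$. ∎

## Appendix: Proofs from Section 5

A *gate preferring $z$* is a circuit player who listens with weight $1$ to each of $r$ inputs, has preference $r/7$ for $z$ and no other preference, and has feedback at most $r/100$.

**Lemma A.1.** *Let $y\ne z$. Consider an $\alpha$-equilibrium, $\alpha\le2$, in which each strategy other than $y$ is played by at most $r/20$ inputs of a gate preferring $z$. Then the gate plays $y$ or $z$. She plays $y$ if at least $r/2$ inputs play $y$, and she plays $z$ if at most $r/20$ inputs play $y$.*

*Proof.* Strategy $z$ is worth at least $r/7$ and at most $r/7+r/20+r/100<r/4$. Any other strategy played by at most $r/20$ inputs is worth at most $0.06r<r/14$, so the gate does not play it. If at least $r/2$ inputs play $y$, then $y$ is worth more than twice as much as $z$. ∎

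The negation of a test exchanges true and false. A conjunction is true if both tests are true, false if either is false, and otherwise undecided. Disjunction is defined by De Morgan's law.

**Lemma A.2.** *The tests realizable under a fixed condition include the constants and are closed under negation, conjunction and disjunction.*

*Proof.* A player with one positive preference realizes a constant. For negation, exchange $y$ and $z$. For a conjunction, take new strategies $z_1,\dots,z_{20}$ and build a $(y,z_i)$-output for each $i$, ten for each of the two tests. Feed these to a gate preferring $z$, and apply Lemma A.1 with $r=20$. Disjunction follows. ∎

The next lemma shows that a circuit can distinguish any states of a grid that are far apart.

**Lemma A.3.** *Let $\mathcal F_0,\mathcal F_1$ be families of sets of cells of an $n\times n$ grid, with $|F_0\triangle F_1|\ge4rn$ for all $F_0\in\mathcal F_0$ and $F_1\in\mathcal F_1$. The test that is false when $X\in\mathcal F_0$, true when $X\in\mathcal F_1$, and otherwise undecided is realizable under the condition that the grid is $r$-spread.*

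*Proof.* A *block* consists of $r$ cells from each of $r$ rows. For a block $Q$, we first build a $(y,z)$-output of the test that is true when $Q\subseteq X$ and false when $Q\cap X=\emptyset$.

For each row of $Q$, feed its $r$ players in $Q$ to a gate preferring $z$. Call the row *good* if it is not an exception in the definition of $r$-spread and its row strategy is not $z$. At most $r/40+1$ rows are not good. By Lemma A.1, the gate of a good row plays either its row strategy or $z$. She plays $z$ if $Q\subseteq X$, and the row strategy if $Q\cap X=\emptyset$.

Feed these $r$ gates to a gate preferring $y$. Row strategies are distinct, so each strategy other than $z$ is played by at most $r/40+2\le r/20$ of her inputs. If $Q\subseteq X$, at least $r/2$ inputs play $z$. If $Q\cap X=\emptyset$, at most $r/20$ do. Lemma A.1, with $y$ and $z$ exchanged, shows that this gate is the required output.

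Any set of at least $2rn$ cells contains a block. Indeed, otherwise fewer than $r$ rows hold $r$ or more of its cells, and its size is below $rn+rn$. So for each pair $F_0,F_1$, one of $F_1\setminus F_0$ and $F_0\setminus F_1$ contains a block. The test of that block, or its negation, is a realizable test $\sigma_{F_0,F_1}$ that is false when $X=F_0$ and true when $X=F_1$. By Lemma A.2, the test
$$\bigvee_{F_1\in\mathcal F_1}\ \bigwedge_{F_0\in\mathcal F_0}\sigma_{F_0,F_1}$$
is realizable. It is true on $\mathcal F_1$ and false on $\mathcal F_0$, so its outputs are as required. ∎

**Proof of Lemma 5.1.** For each set $Y$ of cells, let $\sigma_Y$ be the test that is true when $X=Y$ and false when $|X\triangle Y|\ge4rn$. It is realizable by Lemma A.3. We record outputs of all these tests in a second grid and let them vote.

Let $K=2^{n^2}$ and $n'=480K$. Label the cells of an $n'\times n'$ array by the $K$ sets $Y$, using each label exactly $480n'$ times. Give each row a new row strategy. In a cell with label $Y$, place a $(y,z)$-output of $\sigma_Y$, where $y$ is the row strategy and $z$ is a new strategy specific to that cell. Let $Z$ be the set of cells of this second grid whose players do not play their row strategy.

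In every $\alpha$-equilibrium in which the first grid is $r$-spread, the following hold.

- The second grid is $80$-spread, since within a row no strategy other than the row strategy is played twice.
- $Z$ contains all cells labeled $X$, so $|Z|\ge480n'$.
- Every cell of $Z$ has a label $Y$ with $|X\triangle Y|<4rn$.

For a cell $c$ of the first grid, let $\mu_c(Z)$ be the number of cells of $Z$ whose label contains $c$, minus the number whose label does not. When $|Z|\ge480n'$, declare $\tau_c$ true if $\mu_c(Z)\ge|Z|/3$ and false if $\mu_c(Z)\le-|Z|/3$. In all other cases it is undecided.

Adding or removing one cell changes $\mu_c$ by $1$. So a set that makes $\tau_c$ true and a set that makes it false differ in at least $320n'=4\cdot80\cdot n'$ cells. By Lemma A.3 applied to the second grid, $\tau_c$ is realizable.

If $\tau_c$ is not correct, then more than a third of the cells of $Z$ have labels that disagree with $X$ at $c$. Each of these labels disagrees with $X$ at fewer than $4rn$ cells. Counting the disagreements in both ways shows that at most $12rn$ tests are not correct. ∎
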